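# How often may the step size be updated? Strong convergence for odd split variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** For split variational inclusions with odd maximal monotone operators in real Hilbert spaces, the iteration of Byrne, Censor, Gibali and Reich converges strongly when its step size is constant. We ask how often a self-adaptive method may revise its step size without losing this property. We take the projection and contraction method of Ma and Jia, with an admissible constant inertia and resolvent parameters in a compact subset of $(0,\infty)$. Its step size rule is applied only on a set $E$ of iterations, apart from finitely many forced reductions. A nondecreasing budget of $f(n)$ scheduled updates in the first $n$ iterations guarantees strong convergence, for all odd problems and all summable increments, if and only if $f(n)-\log_2\log n$ is unbounded below. For each lacunary set $E$ we obtain a necessary and sufficient series criterion. The counterexamples have bounded linear operators and nondecreasing step sizes. The same budget law holds for the iteration of Byrne et al. with arbitrary steps in a compact subinterval of $(0,2/\|A\|^2)$.

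**Keywords** Split variational inclusion, Odd operator, Self-adaptive step size, Strong convergence, Lacunary sequence

**Mathematics Subject Classification** 47H05 · 47J25 · 47H25 · 65K15

## 1 Introduction

Let $H$ be a real Hilbert space and $B:H\to2^H$ a maximal monotone operator, with resolvent $J^B_\beta=(I+\beta B)^{-1}$ for $\beta>0$. We call $B$ *odd* if $B(-x)=-B(x)$ for all $x$. Linear operators, subdifferentials of even convex functions and normal cones of symmetric convex sets are examples.

Given maximal monotone operators $B_1,B_2$ on Hilbert spaces $H_1,H_2$ and a bounded linear operator $A:H_1\to H_2$, the split variational inclusion problem (*SVIP*) [2,3] asks for a point of
$$\Gamma=\{x\in H_1:\ 0\in B_1(x),\ 0\in B_2(Ax)\}.$$
Byrne, Censor, Gibali and Reich [2] studied the iteration
$$x_{n+1}=J^{B_1}_\beta\big(x_n-\lambda_nA^*(I-J^{B_2}_\beta)Ax_n\big) \tag{1}$$
with a constant step $\lambda_n=\lambda\in(0,2/\|A\|^2)$. It converges weakly when $\Gamma\ne\emptyset$. When $B_1$ and $B_2$ are odd, it converges strongly [2, Theorem 4.3], as a consequence of a theorem of Baillon, Bruck and Reich [4].

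Ma and Jia [1] avoid the use of $\|A\|$. They combine inertia with the projection and contraction step of [9,10], and set
$$\lambda_{n+1}=\min\{\delta/Q_n,\ \lambda_n+S_n\}, \tag{2}$$
where $Q_n$ is a Rayleigh quotient and the increments $S_n\ge0$ are summable, as in [11]. They prove weak convergence. All their test problems are odd, so one may hope for strong convergence on such problems. However, $\lambda_n$ is independent of the resolvent parameter, and each application of (2) can change the relative weight of $B_1$ and $B_2$. This raises the following question.

*How often may (2) be applied if strong convergence for odd operators is to be kept?*

The closest earlier results are of two kinds. Bauschke and Gao [5] and Bartz, Bauschke and Gao [6] extend the linear case of [4] to variable relaxations of one nonexpansive operator. Their iteration maps commute, whereas the maps in (1) for different steps need not. Paszkiewicz [7] and Kopecká and Müller [8] show that products of finitely many orthogonal projections can diverge in norm. Since a projection can be repeated without effect, rare switching is no remedy there. In our setting both operators act at every iteration, and rare switching does help.

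We show that the critical number of updates in the first $n$ iterations is
$$\log_2\log n,$$
and that this is exact up to an additive constant (Theorem 3.3). For instance, updating at the times $\lceil2^{s^j}\rceil$, $s>1$, guarantees strong convergence precisely when $s>2$. For lacunary update times we give a complete criterion. For other individual schedules we give a sufficient condition for success and a sufficient condition for failure. One consequence is that the step may be updated freely on long stretches, provided that it is frozen between $N$ and $N^4$ for infinitely many $N$.

Sect. 2 contains the tools. In Sect. 3 we state the algorithm and prove the main theorems. Sect. 4 gives examples of schedules. Sect. 5 treats iteration (1) and the split feasibility and minimization problems.

## 2 Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence. The letters $C$ and $c$ denote positive constants that may change from line to line. Throughout, $B_1$ and $B_2$ are odd and maximal monotone.

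If $B$ is odd and monotone, $b\in By$ and $b'\in By'$, then $\langle b\pm b',y\pm y'\rangle\ge0$. Hence
$$|\langle b,y'\rangle+\langle b',y\rangle|\le\langle b,y\rangle+\langle b',y'\rangle. \tag{3}$$
In particular $\langle b,y\rangle\ge0$, and maximality gives $0\in B0$. Thus $0\in\Gamma$.

**Definition 2.1** A sequence $\{u_n\}_{n\ge N_0}\subset H_1$ is a *splitting sequence with weights* $\lambda_n$ if
$$u_{n+1}=u_n-h_n(b_n+\lambda_nA^*c_n),\qquad b_n\in B_1y_n,\quad c_n\in B_2v_n,$$
where $h_n$ and $\lambda_n$ stay in a compact subset of $(0,\infty)$, and
$$e_n=\|b_n\|+\|c_n\|+\|u_n-y_n\|+\|Au_n-v_n\|$$
is square summable.

For such a sequence put $t_{N_0}=0$ and $t_{n+1}=t_n+h_n$. Let $u(t)$ be the piecewise affine curve with $u(t_n)=u_n$. On $[t_n,t_{n+1})$ set $a(t)=A^*c_n$, $b(t)=b_n$ and $\lambda(t)=\lambda_n$. Then $\dot u=-(b+\lambda a)$, and both $a$ and $\dot u$ are square integrable.

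The next lemma follows the classical treatment of odd contractions [4,14].

**Lemma 2.1** *Let $\{u_n\}$ be a splitting sequence.*

(a) *$u(t)\rightharpoonup\bar x\in\Gamma$, and $r=\lim_{t\to\infty}\|u(t)\|$ exists.*

(b) *There is a nonnegative $\rho\in L^1(0,\infty)$ such that, for all $s,t\ge0$ and $0\le\Lambda\le\sup_n\lambda_n$,*
$$|\langle b(t)+\Lambda a(t),u(s)\rangle+\langle b(s)+\Lambda a(s),u(t)\rangle|\le\rho(t)+\rho(s). \tag{4}$$

(c) *Suppose that there are $C,t_*$ such that $|\frac{d}{dt}\langle u(t),u(t+h)\rangle|\le C(\rho(t)+\rho(t+h))$ for all $h\ge0$ and almost all $t\ge t_*$. Then $u_n\to\bar x$. This applies when the weights are eventually constant.*

*Proof.* For $z\in\Gamma$,
$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-2h_n\big(\langle b_n,y_n-z\rangle+\lambda_n\langle c_n,v_n-Az\rangle\big)+Ce_n^2,$$
and both inner products are nonnegative. So $\|u_n-z\|$ converges. Since $e_n\to0$ and maximal monotone graphs are sequentially weak-strong closed, all weak cluster points lie in $\Gamma$. Opial's lemma [16] says that these two properties imply weak convergence to a point of $\Gamma$. This proves (a).

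Taking $z=0$ shows that $\langle b_n,y_n\rangle+\langle c_n,v_n\rangle$ is summable. On $[t_n,t_{n+1})$ we have $\|u(t)-y_n\|+\|Au(t)-v_n\|\le Ce_n$. Therefore (3) gives (4) with
$$\rho(t)=C\big(\langle b_n,y_n\rangle+\langle c_n,v_n\rangle+e_n^2\big),\qquad t_n\le t<t_{n+1}.$$

For (c), note that $\langle u(t),u(t+h)\rangle\to r^2$ for fixed $h$, because $\dot u\in L^2$. Integrating the hypothesis from $t$ to $\infty$ shows that this limit is uniform in $h$. Hence $u(t)$ is Cauchy. For eventually constant weights the hypothesis follows from (4). ∎

**Definition 2.2** Let $E=\{n_1<n_2<\cdots\}\subset\mathbb N$, $q>1$ and $\nu\in\{1,3\}$. An index $j$ is *long* if $n_{j+1}\ge qn_j$. For long $j$ put
$$\gamma_j=\sup_k\left(\frac{n_{j+k}^{\,2^{-k-1}}}{n_j}\right)^{1/p_k},\qquad p_k=\nu(1-2^{-k})+2^{-k-1}\in[\tfrac34,3],$$
where the supremum is over those $k\ge1$ for which $j,\dots,j+k-1$ are all long. Define
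$$\Sigma_\nu(E,q)=\sum_{j\text{ long}}\gamma_j .$$
For finite $E$ set $\Sigma_\nu(E,q)=\infty$. An infinite set $E$ is *lacunary* if every index is long for some $q>1$. We then use such a $q$ and write $\Sigma_\nu(E)$.

The value $\nu=3$ will correspond to step sizes of bounded variation, and $\nu=1$ to arbitrary step sizes.

**Lemma 2.2** *If $\Sigma_\nu(E,2)<\infty$, then $2^{-j}\log n_j$ is bounded.*

*Proof.* For all large long $j$ we have $\gamma_j\le\frac12$. Hence, for large $j$,
$$n_{j+k}\le\tfrac12n_j^{2^{k+1}}$$
whenever $j,\dots,j+k-1$ are long. This includes the case $k=0$. Thus $2^{-j-k}\log n_{j+k}\le2\cdot2^{-j}\log n_j$ for these $k$.

If $j+k$ is the first index from $j$ on that is not long, then $n_{j+k+1}<2n_{j+k}\le n_j^{2^{k+1}}$. So $2^{-j-k-1}\log n_{j+k+1}\le2^{-j}\log n_j$, and we can repeat the argument from $j+k+1$. ∎

The last tool is the Cayley transform.

**Lemma 2.3** *Let $K$ be a linear operator on a subspace of $H$ with $\langle Kf,f\rangle=0$, and let $\sigma>0$. There is a bounded linear operator $M$ on $H$ such that, for $x\in H$ and $f$ in the domain of $K$,*
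$$\langle Mx,x\rangle\ge\sigma\|Mx\|^2,\qquad \|Mf\|\le2\|Kf\|,\qquad \langle Mx,f\rangle=-\langle x,Kf\rangle+\sigma\langle Mx,Kf\rangle. \tag{5}$$

*Proof.* The map $W(f+\sigma Kf)=f-\sigma Kf$ is a well-defined linear isometry. Extend it by continuity, and by zero on the orthogonal complement. Put $M=(I-W)/(2\sigma)$. The first inequality follows from $\|W\|\le1$. The other two claims follow from
$$\|M\|\le1/\sigma,\qquad M(f+\sigma Kf)=Kf,\qquad M^*(f-\sigma Kf)=-Kf.\qquad ∎$$

## 3 Main results

Fix a set $E\subset\mathbb N$ of update times, and write $T_n=A^*(I-J^{B_2}_{\beta_n})A$.

**Algorithm 3.1**

**Step 0.** Choose $x_0,x_1\in H_1$, $\lambda_1>0$, $0<\delta<\mu<1$, summable increments $S_n\ge0$, and $\{\beta_n\}$ in a compact subset of $(0,\infty)$. Choose $\kappa\in(0,2)$ and $\theta\in[0,1)$ with
$$\theta(1+\theta)<\kappa'(1-\theta)^2,\qquad \kappa'=(2-\kappa)/\kappa. \tag{6}$$

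**Step 1.** Compute
$$w_n=x_n+\theta(x_n-x_{n-1}),\qquad y_n=J^{B_1}_{\beta_n}(w_n-\lambda_nT_nw_n),\qquad g_n=w_n-y_n.$$

**Step 2.** Compute
$$d_n=g_n-\lambda_n(T_nw_n-T_ny_n),\qquad \alpha_n=\frac{\langle g_n,d_n\rangle}{\|d_n\|^2},\qquad x_{n+1}=w_n-\kappa\alpha_nd_n,$$
with $\alpha_n=1$ if $d_n=0$.

**Step 3.** Put $Q_n=\langle T_nw_n-T_ny_n,g_n\rangle/\|g_n\|^2$, with $Q_n=0$ if $g_n=0$. Reading $\delta/0$ as $\infty$, set
$$\lambda_{n+1}=\begin{cases}\min\{\delta/Q_n,\ \lambda_n+S_n\},&\text{if }n\in E\text{ or }\lambda_nQ_n>\mu,\\ \lambda_n,&\text{otherwise.}\end{cases}$$

**Step 4.** Increase $n$ by one and return to Step 1.

**Remark 3.1** For $E=\mathbb N$ this is the algorithm of [1] with constant inertia and without the stopping test $y_n=w_n$. Condition (6) is the one known for relaxed inertial proximal methods [13], and it is implied by the inertial bound in [1]. The test $\lambda_nQ_n>\mu$ protects the method against too large a step, so $\|A\|$ is not needed for any $E$.

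The following estimate is the usual one for this type of method [1,12].

**Lemma 3.1** *In Algorithm 3.1, $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$, and $\lambda_{n+1}=\lambda_n$ for all large $n\notin E$. Moreover,*
$$u_n=x_n+\frac{\theta}{1-\theta}(x_n-x_{n-1})$$
*is, from some index on, a splitting sequence with weights $\lambda_n$, and $u_n-x_n\to0$.*

*Proof.* Since $0\le Q_n\le\|A\|^2$, we have $\lambda_n\ge\min\{\lambda_1,\delta/\|A\|^2\}$. Also $\lambda_{n+1}\le\lambda_n+S_n$. So $\{\lambda_n\}$ has bounded variation and a positive limit. If $\lambda_nQ_n>\mu$, then $\lambda_{n+1}<(\delta/\mu)\lambda_n$, which can happen only finitely often.

For large $n$, therefore, $\langle g_n,d_n\rangle\ge(1-\mu)\|g_n\|^2$ and $\|d_n\|\le C\|g_n\|$. Hence $\alpha_n$ stays in a compact subset of $(0,\infty)$, and $\|g_n\|\le C\|d_n\|$. Put
$$b_n=\frac{g_n-\lambda_nT_nw_n}{\beta_n}\in B_1y_n,\qquad v_n=J^{B_2}_{\beta_n}Ay_n,\qquad c_n=\frac{Ay_n-v_n}{\beta_n}\in B_2v_n.$$
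Then $d_n=\beta_n(b_n+\lambda_nA^*c_n)$ and $\langle d_n,y_n\rangle\ge\lambda_n\beta_n^2\|c_n\|^2$. Expanding the square gives, for large $n$,
$$\|x_{n+1}\|^2\le\|w_n\|^2-\kappa'\|x_{n+1}-w_n\|^2-c\|c_n\|^2.$$
We insert
$$\|w_n\|^2=(1+\theta)\|x_n\|^2-\theta\|x_{n-1}\|^2+\theta(1+\theta)\|x_n-x_{n-1}\|^2,$$
$$\|x_{n+1}-w_n\|^2\ge(1-\theta)\|x_{n+1}-x_n\|^2-\theta(1-\theta)\|x_n-x_{n-1}\|^2.$$
With $\varphi_n=\|x_n\|^2-\theta\|x_{n-1}\|^2+\theta(1+\theta+\kappa'(1-\theta))\|x_n-x_{n-1}\|^2$, the result is
$$\varphi_{n+1}\le\varphi_n-\big(\kappa'(1-\theta)^2-\theta(1+\theta)\big)\|x_{n+1}-x_n\|^2-c\|c_n\|^2.$$
By (6), $\|x_n\|^2\le\theta\|x_{n-1}\|^2+C$. So $\{x_n\}$ is bounded and $\{\varphi_n\}$ is bounded below. It follows that $x_{n+1}-x_n$ and $c_n$ are square summable, and then so are $d_n$, $g_n$ and $b_n$. Finally,
$$u_{n+1}=u_n-\frac{\kappa\alpha_n\beta_n}{1-\theta}(b_n+\lambda_nA^*c_n).\qquad ∎$$

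**Theorem 3.1** *Let $\{u_n\}$ be a splitting sequence whose weights satisfy $\lambda_{n+1}=\lambda_n$ for all large $n\notin E$. Let $\nu=1$, or let $\nu=3$ and assume that the weights have bounded variation. If $\Sigma_\nu(E,q)=\infty$ for some $q>1$, then $\{u_n\}$ converges strongly to a point of $\Gamma$.*

*In particular, Algorithm 3.1 converges strongly for odd $B_1,B_2$ whenever $\Sigma_3(E,q)=\infty$ for some $q>1$.*

*Proof.* Suppose that the convergence is not strong. By Lemma 2.1, $E$ is infinite and
$$\Delta=(r^2-\|\bar x\|^2)/8>0.$$
We prove that $\Sigma_\nu(E,q)<\infty$. The idea is to measure the time scale on which $u$ is nearly constant, and to show that an update can at most square this scale.

Increase $N_0$ so that the weights change only on $E$, and consider only indices $i$ with $n_i\ge N_0$. Put
$$\tau_i=t_{n_i+1},\qquad I_i=[\tau_i,\tau_{i+1}),\qquad L_i=|I_i|,\qquad \varrho_i=\int_{I_i}\rho,\qquad \omega_i=|\lambda_{n_i+1}-\lambda_{n_i}|.$$
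On $I_i$ the weight has a constant value $\Lambda_i$. The number $\tau_i$ is comparable to $n_i$, and for long $i$ the number $L_i$ is comparable to $n_{i+1}$. For long $i$ define
$$\varepsilon_i=\int_{I_i}\big(\|a\|^2+\|\dot u\|^2\big)+n_i^{-1/6}+\frac1{\tau_i}\sum_{l\le i}\omega_l\tau_l,$$
omitting the last term if $\nu=1$. Along the long indices, $n_i$ grows at least geometrically. Exchanging the order of summation in the last term, we obtain
$$\sum_{i\text{ long}}\varepsilon_i<\infty. \tag{7}$$

For $R>0$ consider the Abel means taken from the two ends of $I_i$:
$$\psi_i(R)=\int_0^{L_i}\frac{e^{-t/R}}R\,u(\tau_i+t)\,dt,\qquad \psi_i^-(R)=\int_0^{L_i}\frac{e^{-t/R}}R\,u(\tau_{i+1}-t)\,dt.$$
In Parts 1–4, $i$ is long and sufficiently large. All constants are independent of $i$ and $R$.

***Part 1.*** *With $G_i=\frac12(\Delta L_i/\varepsilon_i)^{1/2}$,*
$$\big|\|\psi_i(R)\|^2-\|\psi_i^-(R)\|^2\big|\le2\varrho_i,\qquad \|\psi_i(G_i)\|^2\ge r^2-\Delta. \tag{8}$$

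By (4), for fixed $h$ the function $t\mapsto\langle u(t),u(t+h)\rangle$ varies by at most $2\varrho_i$ while $t$ and $t+h$ remain in $I_i$. Writing both squared norms as double integrals gives the first inequality.

For $h\le L_i/2$, the mean of $\|u(t+h)-u(t)\|^2$ over the first half of $I_i$ is at most $2h^2\varepsilon_i/L_i$. Consequently, whenever $t,t+h\in I_i$,
$$\langle u(t),u(t+h)\rangle\ge r^2-o(1)-h^2\varepsilon_i/L_i,$$
where $o(1)\to0$ as $i\to\infty$, uniformly in $t$ and $h$. For $h>L_i/2$ this also holds, because $u$ is bounded and $L_i\varepsilon_i\to\infty$. Next,
$$G_i/L_i\le Cn_i^{-5/12}, \tag{9}$$
so the weight defining $\psi_i(G_i)$ has mass $1-o(1)$. Double integration yields
$$\|\psi_i(G_i)\|^2\ge r^2-o(1)-2G_i^2\varepsilon_i/L_i=r^2-o(1)-\Delta/2.$$

***Part 2.*** *Let $R\ge G_i$ and $\psi=\psi_i(R)$. For $s\in I_{i-1}$,*
$$\big|\langle u(s),\psi\rangle-\|\psi\|^2\big|\le C_1\Big(\int_s^{\tau_{i+1}}\rho+\frac R{L_i}+(\tau_i-s)\sqrt{\varepsilon_i^\nu/R}\Big). \tag{10}$$
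*For arbitrary $s\in[0,\tau_i]$ the same bound holds with $\tau_i$ in place of $\tau_i-s$.*

Let $\psi'$ and $\bar a$ be the means of $\dot u$ and $a$ with the weight that defines $\psi$. Integration by parts and the Cauchy–Schwarz inequality give
$$R\psi'=\psi-u(\tau_i)+e^{-L_i/R}u(\tau_{i+1}),\qquad \|\bar a\|\le\sqrt{\varepsilon_i/R}.$$
Averaging (4) in both variables with $\Lambda=\Lambda_i$ gives $|\langle\psi',\psi\rangle|\le\varrho_i/R$. Hence
$$\big|\langle u(\tau_i),\psi\rangle-\|\psi\|^2\big|\le\varrho_i+CR/L_i.$$

Now fix $s<\tau_i$, take $\Lambda=\lambda(s)$ in (4), and average over $t\in I_i$ only. Since $b(t)+\lambda(s)a(t)=-\dot u(t)+(\lambda(s)-\Lambda_i)a(t)$, we get
$$|\langle\dot u(s),\psi\rangle|\le\rho(s)+\frac CR+C|\lambda(s)-\Lambda_i|\sqrt{\varepsilon_i/R}. \tag{11}$$
For large $i$ we have $R\ge G_i\ge n_i^{1/2}\ge\varepsilon_i^{-\nu}$, so $1/R\le\sqrt{\varepsilon_i^\nu/R}$. Also,
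$$|\lambda(s)-\Lambda_i|\le C\varepsilon_i^{(\nu-1)/2}\quad(s\in I_{i-1}),\qquad \int_0^{\tau_i}|\lambda(s)-\Lambda_i|\,ds\le C\tau_i\varepsilon_i^{(\nu-1)/2}.$$
For $\nu=1$ this is just boundedness of the weights. For $\nu=3$ it follows from the last term of $\varepsilon_i$. Integrating (11) up to $\tau_i$ proves Part 2.

Call $R$ *good for* $i$ if $G_i\le R\le\Delta L_i/C_1$ and $\|\psi_i(R)\|^2\ge r^2-2\Delta$.

***Part 3.*** *If $R$ is good for $i$, then*
$$R\le C_2\,\varepsilon_i^\nu n_i^2. \tag{12}$$

Fix $s$ with $\langle u(s),\bar x\rangle\le\|\bar x\|^2+\Delta$ and $C_1\int_s^\infty\rho\le\Delta$. By weak convergence, for large $i$ and every $R$,
$$\langle u(s),\psi_i(R)\rangle\le\|\bar x\|^2+2\Delta=r^2-6\Delta.$$
Part 2 then gives $4\Delta\le2\Delta+C_1\tau_i\sqrt{\varepsilon_i^\nu/R}$, and (12) follows.

***Part 4.*** *There are constants $c_*\in(0,1]$ and $C_3$ with the following property. Suppose that $i-1$ is also long, $R$ is good for $i$, and $R\le\vartheta L_i$ with $\vartheta\in(0,1)$. Then $R'=c_*\vartheta\sqrt{R/\varepsilon_i^\nu}$ satisfies*
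$$R'\le\vartheta L_{i-1},\qquad \|\psi_{i-1}(R')\|^2\ge\|\psi_i(R)\|^2-C_3(\varrho_{i-1}+\varrho_i+\vartheta). \tag{13}$$

For small $c_*$, the first inequality follows from (12) and $L_{i-1}\ge cn_i$. The weight defining $\psi^-=\psi^-_{i-1}(R')$ therefore has mass at least $1-\vartheta$. Its first moment is at most $R'$. Averaging (10) with this weight gives
$$\langle\psi^-,\psi\rangle\ge(1-\vartheta)\|\psi\|^2-C_1(\varrho_{i-1}+\varrho_i+2\vartheta).$$
Now use $\|\psi^-\|^2\ge2\langle\psi^-,\psi\rangle-\|\psi\|^2$ and (8).

***Part 5.*** *The series converges.*

Fix $\vartheta\in(0,1)$ with $C_1\vartheta\le\Delta$ and $4C_3\vartheta\le\Delta$. Let $j,\dots,m=j+k-1$ be long, and put $\vartheta_i=\vartheta(i-j+1)^{-2}$. If $j$ is large, independently of $k$, then
$$4C_3\int_{\tau_j}^\infty\rho\le\Delta,\qquad G_i\le\vartheta_iL_i\quad(j\le i\le m).$$
The second bound follows from (9) and $n_i\ge q^{i-j}n_j$. Define backwards
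$$R_m=G_m,\qquad R_{i-1}=\max\Big\{G_{i-1},\ c_*\vartheta_i\sqrt{R_i/\varepsilon_i^\nu}\Big\}\quad(j<i\le m).$$
Backward induction using (8) and (13) shows that $G_i\le R_i\le\vartheta_iL_i$ and
$$\|\psi_i(R_i)\|^2\ge r^2-\Delta-C_3\sum_{l=i+1}^m(\varrho_{l-1}+\varrho_l+\vartheta_l)\ge r^2-2\Delta.$$
So every $R_i$ is good for $i$. The definitions and (12) give
$$n_{j+k}\le C\varepsilon_mR_m^2,\qquad R_i\le C(i-j+1)^4\varepsilon_i^\nu R_{i-1}^2\quad(j<i\le m),\qquad R_j\le C\varepsilon_j^\nu n_j^2.$$
Raise the first inequality to the power $2^{-k-1}$ and the bound on $R_{j+l}$ to the power $2^{-l-1}$, and multiply. Since $\sum_l2^{-l}\log(l+1)<\infty$, we obtain
$$\frac{n_{j+k}^{\,2^{-k-1}}}{n_j}\le C\,\Pi_{j,k},\qquad \Pi_{j,k}:=\varepsilon_{j+k-1}^{\,2^{-k-1}}\prod_{l=0}^{k-1}\varepsilon_{j+l}^{\,\nu2^{-l-1}}. \tag{14}$$
The exponents in $\Pi_{j,k}$ add up to $p_k$. The weighted arithmetic-geometric mean inequality gives
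$$\gamma_j\le C\sum_{i\ge j,\ i\text{ long}}2^{j-i}\varepsilon_i .$$
By (7), the sum of $\gamma_j$ over all large long $j$ is finite.

The finitely many remaining terms are finite too. Indeed, $\gamma_j=\infty$ requires that all later indices be long and that $2^{-i}\log n_i$ be unbounded, and then all later terms would be infinite. Thus $\Sigma_\nu(E,q)<\infty$.

The last assertion of the theorem follows from Lemma 3.1. ∎

For the converse we construct a travelling bump whose speed is lowered at each update.

**Lemma 3.2** *Let $E$ be lacunary with $\Sigma_\nu(E)<\infty$, and let $\lambda_1,\lambda'$ be distinct positive numbers. There exist a sequence $\{\lambda_n\}$ starting at $\lambda_1$, skew-symmetric operators $K_1,K_2$ on $C_c^\infty(\mathbb R)\subset L^2(\mathbb R)$, and a Lipschitz curve of unit vectors $z(t)\in C_c^\infty(\mathbb R)$, defined for large $t$, with the following properties.*

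(a) *$\lambda_{n+1}=\lambda_n$ for $n\notin E$. If $\nu=3$, the sequence is nondecreasing and bounded. If $\nu=1$, it takes only the values $\lambda_1,\lambda'$.*

(b) *$z(t)\rightharpoonup0$, and $\dot z=-(K_1+\lambda_nK_2)z$ on $(n,n+1)$ for large $n$.*

(c) *The function $k(t)=\|K_1z(t)\|+\|K_2z(t)\|$ is square integrable and tends to $0$.*

*Proof.* We first choose the time scales. Put
$$\varepsilon_i=n_i^{-1/6}+64\sum_{j\le i}2^{j-i}\gamma_j,\qquad R_0=n_1,\qquad R_i=\min\{n_{i+1},\ \varepsilon_i^\nu R_{i-1}^2\}.$$
Then $\sum_i\varepsilon_i<\infty$. We claim that
$$n_{i+1}\le\varepsilon_iR_i^2. \tag{15}$$
This is clear if $R_i=n_{i+1}$. Otherwise let $j\le i$ be the largest index with $R_{j-1}=n_j$, and put $k=i+1-j$. Define $\Pi_{j,k}$ as in (14). From $\varepsilon_{j+l}\ge64\cdot2^{-l}\gamma_j$ and $p_k\ge\frac34$ we get
$$(\varepsilon_iR_i^2)^{2^{-k-1}}=n_j\Pi_{j,k}\ge2^{-4}n_j(64\gamma_j)^{p_k}\ge n_j\gamma_j^{p_k}\ge n_{i+1}^{\,2^{-k-1}},$$
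which proves (15).

Choose $i_0$ with $\varepsilon_i\le1$ for $i\ge i_0$. For $i>i_0$, (15) gives $\varepsilon_i^\nu R_{i-1}\ge n_i^{-1/2}R_{i-1}\ge1$. Hence $R_i\ge R_{i-1}\ge1$.

Change the weight only at the times $n_i$ with $i>i_0$. For $\nu=3$ increase it by $\varepsilon_i$, and for $\nu=1$ switch to the other value. Write $\Lambda_i=\lambda_{n_i+1}$ and
$$\zeta_i=\frac{R_i^{-1}-R_{i-1}^{-1}}{\Lambda_i-\Lambda_{i-1}}\qquad(i>i_0).$$
In both cases,
$$\zeta_i^2\le C\varepsilon_i^{1-\nu}R_{i-1}^{-2}\le C\varepsilon_i/R_i. \tag{16}$$

Let $\xi(t)$ be continuous with slope $1/R_i$ on $[n_i+1,n_{i+1}+1]$ for $i\ge i_0$, and put $\xi_i=\xi(n_i+1)$. Since $R_i\le n_{i+1}$,
$$\xi_{i+1}-\xi_i\ge1-1/q=:4\ell.$$
Take $\phi\in C_c^\infty(-\ell,\ell)$ with $\|\phi\|=1$, and $\chi\in C_c^\infty(-2\ell,2\ell)$ equal to $1$ on $[-\ell,\ell]$. Define
$$V_2(x)=\sum_{i>i_0}\zeta_i\chi(x-\xi_i),\qquad V_1(x)=R_i^{-1}-\Lambda_iV_2(x)\quad(\xi_i\le x\le\xi_{i+1}),$$
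using the formula for $i=i_0$ also to the left of $\xi_{i_0}$. By the choice of $\zeta_i$, the two formulas for $V_1$ that meet at $\xi_i$ agree on $[\xi_i-\ell,\xi_i+\ell]$. Thus $V_1$ is smooth, and
$$V_1+\Lambda_iV_2=R_i^{-1}\quad\text{on }[\xi_i-\ell,\ \xi_{i+1}+\ell]. \tag{17}$$
Set
$$K_mf=V_mf'+\tfrac12V_m'f\quad(m=1,2),\qquad z(t)=\phi(\cdot-\xi(t)).$$
Integration by parts shows that $K_1$ and $K_2$ are skew-symmetric. Property (b) follows from (17) and $\xi(t)\to\infty$.

The norm $\|K_2z(t)\|$ is at most $C\sum|\zeta_i|$, summed over the at most two indices with $|\xi(t)-\xi_i|<3\ell$. Each $i$ occurs during a time interval of length $3\ell(R_{i-1}+R_i)\le2R_i$. So (15) and (16) give
$$\int\big(\|K_2z\|^2+\|\dot z\|^2\big)\,dt\le C\sum_i\zeta_i^2R_i+C\sum_i\frac{n_{i+1}}{R_i^2}\le C\sum_i\varepsilon_i<\infty.$$
Also $\zeta_i\to0$ and $R_i\to\infty$. Since $K_1z=-\dot z-\lambda_nK_2z$, this proves (c). ∎

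**Theorem 3.2** *Suppose that $E$ contains a lacunary set $E'$ with $\Sigma_3(E')<\infty$. Fix $\lambda_1,\delta,\mu,\kappa,\theta$ as in Step 0, and let $\beta_n=\beta$ be constant. Then there are summable increments supported on $E'$, bounded linear monotone operators $B_1,B_2$ on $L^2(\mathbb R)$, and starting points for which Algorithm 3.1 with $A=I$ has no strongly convergent subsequence. Along this run, $\lambda_{n+1}=\lambda_n+S_n$ and $y_n\ne w_n$ for all $n$.*

*Proof.* Apply Lemma 3.2 to $E'$ with $\nu=3$. Put $S_n=\lambda_{n+1}-\lambda_n$, $\bar\lambda=\sup_n\lambda_n$, $\eta=\kappa/(1-\theta)$ and
$$\sigma=\max\Big\{2,\ 2\bar\lambda,\ \frac{\bar\lambda}\delta,\ \frac{20\eta(1+\bar\lambda)}{1-\theta^2}\Big\}.$$
Let $M_1,M_2$ be the operators given by Lemma 2.3 for $K_1/\eta$ and $K_2/\eta$. The operators
$$B_1=\beta^{-1}M_1,\qquad B_2=\beta^{-1}M_2(I-M_2)^{-1}$$
are bounded, linear and monotone. For this problem $T_n=M_2$ and $\Gamma=\ker M_1\cap\ker M_2$. Since $Q_n\le1/\sigma$, Step 3 generates exactly the sequence $\{\lambda_n\}$, whatever the starting points.

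***Part 1.*** *Estimates for one iteration.*

Put $[x]=\langle M_2x,x\rangle^{1/2}$. This is a seminorm with $\sqrt\sigma\|M_2x\|\le[x]\le\|x\|/\sqrt\sigma$. For any $w$, the vectors $y,g,d$ of Steps 1 and 2 at iteration $n$ satisfy
$$g=(I+M_1)^{-1}(M_1+\lambda_nM_2)w,\qquad d=(I-\lambda_nM_2)g=(M_1+\lambda_nM_2)y.$$
Write $d=D_nw$. Then $D_n$ is linear and $\|D_{n+1}-D_n\|\le CS_n$. We have $\|g\|\le2\|d\|$ and
$$0\le\langle g,d\rangle-\|d\|^2=\lambda_n\big([g]^2-\lambda_n\|M_2g\|^2\big)\le\lambda_n[g]^2.$$
Hence $1\le\alpha_n\le2$. Splitting $w=y+g$ gives
$$\langle D_nw,w\rangle\ge\sigma\|M_1y\|^2+\lambda_n[y]^2+\|d\|^2\ge\frac\sigma{1+\bar\lambda}\|d\|^2. \tag{18}$$
In particular, $[w]^2\le C\langle D_nw,w\rangle$ for every $w$. Also $[g]\le[d]+\lambda_n[g]/\sigma$, so $[g]\le2[d]$. Combining these estimates,
$$(\alpha_n-1)\|d_n\|^2\le C\langle D_nd_n,d_n\rangle. \tag{19}$$

Let $u_n$ be as in Lemma 3.1, and put $m_n=w_n-u_n$, $X_n=(u_n,m_n)$ and $\eta_n=\eta\alpha_n$. Then $X_{n+1}=\mathcal L_nX_n$, where
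$$\mathcal L_n(u,m)=\big(u-\eta_nD_nw,\ \theta m+\theta^2\eta_nD_nw\big),\qquad w=u+m.$$
We regard $\eta_n$ as a fixed number here, so that $\mathcal L_n$ is linear. For every $X=(u,m)$, expansion and Young's inequality give
$$\|\mathcal L_nX\|^2\le\|X\|^2-\frac{1-\theta^2}2\|m\|^2-2\eta_n\langle D_nw,w\rangle+\frac{10\eta_n^2}{1-\theta^2}\|D_nw\|^2.$$
By (18) and the choice of $\sigma$,
$$\|\mathcal L_nX\|^2\le\|X\|^2-c\big(\|m\|^2+\langle D_nw,w\rangle\big). \tag{20}$$

In Parts 2 and 3 we start at a large time $N$ with $\|X_N\|\le2$. The constants do not depend on $N$. By (20), the numbers $Z_n=(\|m_n\|^2+\langle d_n,w_n\rangle)^{1/2}$ satisfy $\sum_{n\ge N}Z_n^2\le C$.

***Part 2.*** *The factor $\alpha_n$ causes only a summable error.*

Put
$$F_n=\|(D_nu_n,D_nm_n)\|,\qquad \Theta_n=\|D_nm_n\|^2+\langle D_nd_n,d_n\rangle.$$
The map $(u,m)\mapsto(D_nu,D_nm)$ commutes with $\mathcal L_n$. Applying (20) to $(D_nu_n,D_nm_n)$ therefore gives
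$$F_{n+1}\le F_n-c\,\Theta_n/F_n+CS_n,$$
where the quotient is read as $0$ if $F_n=0$. Since $F_n\le\|d_n\|+2\|D_nm_n\|$, inequality (19) implies
$$(\alpha_n-1)\|d_n\|F_n\le2(\alpha_n-1)\|d_n\|^2+\|D_nm_n\|^2\le C\Theta_n.$$
Consequently,
$$\sum_{n\ge N}(\alpha_n-1)\|d_n\|\le C\Big(F_N+\sum_{n\ge N}S_n\Big). \tag{21}$$

***Part 3.*** *The iterates follow $z$.*

By (18), the norms of $M_1y_n$, $M_2y_n$, $d_n$ and $u_n-y_n$ are at most $CZ_n$. For $n<t<n+1$, identity (5) and Lemma 3.2(b) give
$$\big|\eta\langle d_n,z(t)\rangle-\langle u_n,\dot z(t)\rangle\big|\le CZ_nk(t).$$
Integrate over $t$, and use $u_{n+1}=u_n-\eta\alpha_nd_n$ and $\|\dot z\|\le Ck$. We obtain
$$\big|\langle u_{n+1},z(n+1)\rangle-\langle u_n,z(n)\rangle\big|\le C(\alpha_n-1)\|d_n\|+CZ_n\int_n^{n+1}k.$$
By (21) and the Cauchy–Schwarz inequality, for all $n\ge N$,
$$\big|\langle u_n,z(n)\rangle-\langle u_N,z(N)\rangle\big|\le C\Big(F_N+\sum_{l\ge N}S_l+\|k\|_{L^2(N,\infty)}\Big).$$
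If $X_N=(z(N),0)$, then $F_N\le Ck(N)$ by (5), and the right side tends to $0$ as $N\to\infty$. We may therefore fix $N$ and an open neighbourhood $U$ of $(z(N),0)$ such that $X_N\in U$ implies
$$\|X_n\|\le1.05,\qquad \langle u_n,z(n)\rangle\ge0.9\qquad(n\ge N).$$
Since $z(n)\rightharpoonup0$ and $x_n-u_n\to0$, no subsequence of $\{x_n\}$ converges strongly.

These bounds also give $\|m_n\|<0.6$, so $\langle w_n,z(n)\rangle>0$. For $x\in\Gamma$, (5) shows that $\langle x,z(t)\rangle$ is constant, and hence zero. Thus $w_n\notin\Gamma$ for $n\ge N$. By (18), this implies $y_n\ne w_n$.

***Part 4.*** *The set $U$ can be reached from time $1$.*

The state space is $L^2\times L^2$ if $\theta>0$, and $L^2\times\{0\}$ if $\theta=0$. Every state $X_1$ comes from some pair $x_0,x_1$. Write $\alpha(w)$ for the quotient in Step 2. It is bounded, and continuous where $D_nw\ne0$, so each iteration is a continuous map of the state space.

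The map $w\mapsto w-\kappa\alpha(w)D_nw$ is onto. To see this, note that $2\kappa\|D_n\|<1$, and let $x$ be given. If $D_nx=0$, take $w=x$. Otherwise
$$s\mapsto\alpha\big((I-\kappa sD_n)^{-1}x\big)$$
is a continuous self-map of $[1,2]$, and a fixed point provides $w$.

Given a state $(u^+,m^+)$, choose such a $w$ for $x=u^++m^+/\theta$, or for $x=u^+$ if $\theta=0$. Then $u=u^++\eta\alpha(w)D_nw$ and $m=w-u$ form a preimage. So each iteration is onto.

Starting from $U$, take preimages successively, and at each stage remove the proper closed subspace $\{u+m\in\Gamma\}$. The resulting sets are open and nonempty. Any state in the set obtained at time $1$ gives the required run. ∎

**Remark 3.2** The run in Theorem 3.2 is also a run of the original algorithm of [1], stopping test included.

Call $E$ *safe* if Algorithm 3.1 converges strongly for every SVIP with odd operators and every choice allowed in Step 0.

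**Theorem 3.3**

(a) *A lacunary set $E=\{n_j\}$ is safe if and only if*
$$\sum_{j=1}^\infty\ \sup_{k\ge1}\left(\frac{n_{j+k}}{n_j^{\,2^{k+1}}}\right)^{1/(3\cdot2^{k+1}-5)}=\infty.$$

(b) *Let $f:\mathbb N\to[0,\infty)$ be nondecreasing. All sets $E$ with $|E\cap[1,n]|\le f(n)$ for every $n$ are safe if and only if*
$$\liminf_{n\to\infty}\big(f(n)-\log_2\log n\big)=-\infty. \tag{22}$$

*Both statements remain true if only bounded linear monotone operators $B_1,B_2$ are admitted.*

*Proof.* The series in (a) is $\Sigma_3(E)$, so (a) follows from Theorems 3.1 and 3.2.

Assume (22), and let $E$ obey the budget. Finite sets are safe by Theorem 3.1, so let $E$ be infinite. For every $K$ there is $n$ with $f(n)\le\log_2\log n-K$. The index $j=|E\cap[1,n]|+1$ satisfies $n_j>n$, and so $2^{-j}\log n_j\ge2^{K-1}$. Lemma 2.2 gives $\Sigma_\nu(E,2)=\infty$ for both values of $\nu$. Hence $E$ is safe.

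If (22) fails, there is an integer $K\ge0$ with $f(n)\ge\log_2\log n-K$ for all $n\ge2$. The set of numbers $n_j=3^{2^{j+K}}$ then obeys the budget. It satisfies $n_{j+k}=n_j^{2^k}$, so $\gamma_j\le n_j^{-1/6}$ for both values of $\nu$. Theorem 3.2 gives a linear counterexample. ∎

## 4 Examples

**Example 4.1** If $n_{j+1}\le Kn_j^2$ for all $j$, with $K\ge1$, then $E$ is not safe. This covers $E=\mathbb N$ and the doubling schedule $n_j=2^j$.

To see this, select $m_1\in E$ with $m_1>4K$, and let $m_{l+1}$ be the first element of $E$ that is at least $2m_l$. Then $m_{l+1}\le4Km_l^2$, so $m_{l+k}\le(4Km_l)^{2^k}$. The lacunary subset $\{m_l\}$ therefore has $\gamma_l\le(4K/m_l)^{1/6}$, and Theorem 3.2 applies.

**Example 4.2** For $s>1$, the set $\{\lceil2^{s^j}\rceil:j\ge1\}$ is safe if and only if $s>2$. This follows from Example 4.1, Lemma 2.2 and Theorem 3.1.

**Example 4.3** If $\limsup_jn_{j+1}/n_j^4>0$, then $E$ is safe, however dense it is between these pauses. Indeed, the choice $k=1$ gives $\gamma_j\ge(n_{j+1}/n_j^4)^{1/7}$ for long $j$.

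The exponent $4$ cannot be lowered. Let $2<s<s'<4$, and define
$$n_1=2,\qquad n_{2i}=\lceil n_{2i-1}^s\rceil,\qquad n_{2i+1}=2n_{2i}.$$
For large $j$ we have $n_{j+2}\le n_j^{s'}$, and hence $\log n_{j+k}\le(s')^{\lceil k/2\rceil}\log n_j$. Since $2^{k+1}\ge4^{\lceil k/2\rceil}$, it follows that $\gamma_j\le n_j^{-(1-s'/4)/3}$. This set has infinitely many pauses from $N$ to $N^s$, but it is not safe.

## 5 Applications

### 5.1 The iteration of Byrne, Censor, Gibali and Reich

Here the new step sizes may be produced by any rule, and they need not have bounded variation.

**Theorem 5.1** *Consider all runs of (1) with odd $B_1,B_2$, steps in a compact subinterval of $(0,2/\|A\|^2)$, and $\lambda_{n+1}=\lambda_n$ for $n\notin E$.*

(a) *For lacunary $E$, all these runs converge strongly if and only if*
$$\sum_{j=1}^\infty\ \sup_{k\ge1}\left(\frac{n_{j+k}}{n_j^{\,2^{k+1}}}\right)^{1/(2^{k+1}-1)}=\infty.$$

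(b) *For nondecreasing $f\ge0$, they converge strongly for all $E$ with $|E\cap[1,n]|\le f(n)$ if and only if (22) holds.*

*Proof.* Put $y_n=x_{n+1}$, $v_n=J_\beta^{B_2}Ax_n$, $\beta c_n=Ax_n-v_n$ and $\beta b_n=x_n-x_{n+1}-\lambda_n\beta A^*c_n$. Then $b_n\in B_1y_n$ and $c_n\in B_2v_n$. Monotonicity gives
$$\|x_{n+1}\|^2\le\|x_n\|^2-\beta^2\|b_n\|^2-\lambda_n(2-\lambda_n\|A\|^2)\beta^2\|c_n\|^2. \tag{23}$$
So $\{x_n\}$ is a splitting sequence, and Theorem 3.1 applies with $\nu=1$. The series in (a) is $\Sigma_1(E)$.

Conversely, let $E$ be lacunary with $\Sigma_1(E)<\infty$. Apply Lemma 3.2 with $\nu=1$ and the two values $\frac12$ and $1$. Build $M_1,M_2,B_1,B_2$ as in Theorem 3.2, with $A=I$, $\eta=1$ and $\sigma=2$. Iteration (1) becomes
$$x_n-x_{n+1}=M_1x_{n+1}+\lambda_nM_2x_n.$$
Each step is an invertible linear map, so we may prescribe $x_N=z(N)$. By (23), the numbers $Z_n=\|M_1x_{n+1}\|+\|M_2x_n\|$ satisfy $\sum_{n\ge N}Z_n^2\le C$. Identity (5) gives
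$$\big|\langle x_n-x_{n+1},z(t)\rangle-\langle x_n,\dot z(t)\rangle\big|\le CZ_nk(t)\qquad(n<t<n+1).$$
Integrating and summing, we obtain $\langle x_n,z(n)\rangle\ge1-C\|k\|_{L^2(N,\infty)}$ for $n\ge N$. For large $N$ this excludes strong convergence, which proves (a).

The proof of Theorem 3.3(b) covers both values of $\nu$ and gives (b). ∎

### 5.2 Split feasibility and split minimization problems

The obstruction disappears when $B_2$ is a subdifferential. The following complement uses Bruck's idea for even convex functions [15].

**Theorem 5.2** *Let $B_1$ be odd and $B_2=\partial f_2$, where $f_2$ is proper, lower semicontinuous, convex and even. Then Algorithm 3.1 converges strongly for every $E$.*

*Proof.* The origin minimizes $f_2$. The subgradient inequality gives, for all $n,m$,
$$|\langle c_n,v_m\rangle|\le\langle c_n,v_n\rangle+f_2(v_m)-f_2(0)\le\langle c_n,v_n\rangle+\langle c_m,v_m\rangle.$$
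Thus $|\langle a(s),u(t)\rangle|\le C(\rho(s)+\rho(t))$. By (4) with $\Lambda=\lambda(t)$,
$$\Big|\frac d{dt}\langle u(t),u(t+h)\rangle\Big|\le\rho(t)+\rho(t+h)+|\lambda(t+h)-\lambda(t)|\,|\langle a(t+h),u(t)\rangle|.$$
Lemma 2.1(c) and Lemma 3.1 complete the proof. ∎

In particular, no restriction on the update times is needed for split minimization with even functions, or for split feasibility with sets symmetric about the origin.

## 6 Conclusions

For odd split variational inclusions, the critical budget of step size updates is $\log_2\log n$, up to an additive constant. This holds both for Algorithm 3.1 and for iteration (1). For lacunary update times, an explicit series decides whether strong convergence is guaranteed, and linear problems already account for every failing schedule. For a non-lacunary set $E$, Theorems 3.1 and 3.2 give sufficient conditions in the two directions. We have not obtained a single criterion covering all such sets.
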